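# A Short Proof for the Constrained Optimal Top-m Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimenter who wants to identify the $m$ best of $k$ options must decide how to divide her measurements. The main theorem of Klein's thesis (Proposition 3.8) concerns the best division that gives half of the effort to the true top $m$. It asserts that this allocation is unique, that it equalizes the evidence on all pairs of a top and a bottom option, and that it attains the best posterior convergence exponent among adaptive rules with the same long-run split.

We give a short, self-contained proof of uniqueness, attainment and optimality. It needs no posterior large deviation theorem, and it allows unbounded parameter spaces and arbitrary priors of full support. The equal evidence clause is false as printed: we show that it holds exactly when $m\in\{1,k-1\}$. For every $m$ we prove its correct form, in which each option belongs to a pair of least evidence.

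# Chapter 1. Introduction

When measurements are expensive, it matters how quickly a sampling rule becomes confident of the right answer. For top-$m$ arm identification, Klein [5] follows Russo [6] in measuring this by the exponential rate at which the posterior mass on wrong answers vanishes. We revisit his central result, Proposition 3.8, with two questions in mind:

- How much machinery does its proof need?
- In what sense does the optimal allocation gather equal evidence?

Our first contribution is a short proof. The argument in [5] passes through six lemmas and imports Russo's large deviation theorem for posteriors, which contains all of the probabilistic work. We replace that theorem with three observations.

1. The normalizing constant of the posterior has expectation one.
2. To bound the rate of an arbitrary rule, we may pass to a subsequence on which its allocation converges, and then look near a single wrong parameter.
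3. Under the optimal allocation, clipping a wrong parameter to a fixed box keeps it wrong and eventually cannot lower its likelihood.

Uniqueness follows from one midpoint argument, without case distinctions or Lagrange multipliers.

Our second contribution concerns equal evidence. Equation (3.19) of [5] cannot be proved, because it fails on every instance with $2\le m\le k-2$. We prove the appropriate replacement, which coincides with (3.19) in the remaining cases. All other assertions of the proposition are proved in full, and for any split $\beta\in(0,1)$ in place of $\frac12$.

Chapter 2 fixes the model and discusses earlier work. Chapter 3 gives the statements and then their proofs, and Chapter 4 concludes. The appendix records the textbook facts we use and proves the general failure of (3.19), on which the main theorem does not depend.

# Chapter 2. Background

## 2.1 Model and notation

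**Arms.** Rewards come from a canonical exponential family
$$p(y|x)=h(y)\exp\{xT(y)-A(x)\},\qquad x\in\Omega,$$
where $\Omega$ is an open interval and $T$ is not almost surely constant. The true parameter $\theta^*\in\Theta:=\Omega^k$ has distinct entries. The set $S^*$ consists of the $m$ arms with the largest entries, where $1\le m<k$. A *pair* always means $(j,i)$ with $j\in S^*$ and $i\notin S^*$. The wrong parameters form the set
$$\Theta_{S^*}^c=\{\theta\in\Theta:\theta_j\le\theta_i\text{ for some pair }(j,i)\}.$$

Let $\mu_l=A'(\theta_l^*)$, and abbreviate the Kullback–Leibler divergence by
$$d_l(x):=d(\theta_l^*\|x)=A(x)-A(\theta_l^*)-\mu_l(x-\theta_l^*).\tag{2.1}$$
This function is strictly convex, with derivative $A'(x)-\mu_l$ and minimum $0$ at $\theta_l^*$ (Appendix A.1). To *clip* a number to a closed interval is to replace it by the nearest point of that interval. Clipping preserves weak inequalities.

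**Evidence.** An allocation is a probability vector $\psi$ on $[k]$, and $\psi_{S^*}=\sum_{j\in S^*}\psi_j$. Put
$$C_{j,i}(p,q)=\min_{x\in\Omega}\{p\,d_j(x)+q\,d_i(x)\},\tag{2.2}$$
$$F(\psi)=\min_{(j,i)}C_{j,i}(\psi_j,\psi_i),\qquad D_\psi(\theta)=\sum_{l}\psi_l\,d_l(\theta_l).$$

**Sampling.** In round $n$, a rule picks arm $I_n=l$ with probability $\psi_{n,l}$ given the past. Given the past and $I_n$, the reward $Y_n$ has density $p(\cdot|\theta^*_{I_n})$. We write
$$\bar\psi_n=\frac1n\sum_{t\le n}\psi_t,\qquad N_{n,l}=\sum_{t\le n}\mathbb I[I_t=l],\qquad X_{n,l}=\sum_{t\le n}\mathbb I[I_t=l]\,T(Y_t).$$

**Posterior.** The prior $\Pi_0$ is any probability measure on $\Theta$ that gives positive mass to each nonempty open subset of the open cube
$$Q=\big(\min_l\theta_l^*,\ \max_l\theta_l^*\big)^k.$$
Bayes' rule reads
$$\Pi_n(B)=\frac{M_n(B)}{M_n(\Theta)},\qquad M_n(B)=\int_BR_n\,d\Pi_0,\qquad R_n(\theta)=\prod_{t\le n}\frac{p(Y_t|\theta_{I_t})}{p(Y_t|\theta^*_{I_t})}.$$
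As in [5, 6], $a_n\doteq b_n$ means $\frac1n\log(a_n/b_n)\to0$.

Indexing the family by the mean parameter $A'(x)$ changes neither the ranking, the evidence, nor the condition on the prior. The model therefore covers positive densities on a bounded box, as in [6], and also the Beta–Bernoulli model of Klein's experiments.

## 2.2 Best arm identification

Balancing evidence in a max–min allocation problem goes back at least to Glynn and Juneja [3]. For $m=1$, the theorem below is due to Russo [6], under boundedness assumptions on the parameter space and the prior density. His Proposition 5 states that
$$\Pi_n(U)\doteq\exp\{-n\inf_U D_{\bar\psi_n}\}$$
for open sets $U$. Its proof is a chain of lemmas ending in a Laplace approximation whose exponent varies with $n$. Shang et al. [8] treat the conjugate Gaussian and Bernoulli models, which those assumptions exclude, through tail bounds specific to each model.

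We use none of these results. We do share Russo's starting point, the approximation of the log-likelihood by $-nD_{\bar\psi_n}$. Our two estimates on $M_n$ are classical devices from Bayesian consistency theory: a lower bound from the prior mass of a small neighborhood, and an upper bound from Markov's inequality. See Schwartz [7] and Barron, Schervish and Wasserman [1]. Ganesh and O'Connell [2] obtain posterior large deviations for general priors with i.i.d. data on a finite alphabet.

## 2.3 Top-m arm identification

For the unconstrained top-$m$ problem, You, Qin, Wang and Yang [11] prove uniqueness and the balance condition that appears below as (3.3). They also show that balance and the value of $\psi_{S^*}$ together do not determine the allocation. Related optimality conditions appear in Zhang et al. [12]. Part (i) of our theorem is the constrained counterpart of the uniqueness and balance results in [11]. It rests on standard perturbation and concavity arguments, for which we claim no priority.

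Posterior exponents for top-$m$ selection are also derived by Shi, Peng and Zhang [9], for compact parameter spaces, and by Goldberger and Rudi [4], for independent priors with continuous positive densities. Our comparison of proofs is with the route through Russo's Proposition 5. We have not made a line-by-line comparison with the appendices of [4, 9, 11].

# Chapter 3. The Constrained Optimal Allocation

Section 3.1 states two lemmas and the theorem. Section 3.2 shows why the equal evidence clause has to change, and Section 3.3 contains the proofs.

## 3.1 Characterization statements

The first lemma says that $C_{j,i}$ is the least cost of putting the arms $j$ and $i$ in the wrong order.

**Lemma 3.1** *Fix a pair $(j,i)$ and $p,q\ge0$.*

*(a) The minimum in (2.2) is attained in $[\theta_i^*,\theta_j^*]$. The function $C_{j,i}$ is continuous, vanishes when $pq=0$, and satisfies*
$$p\,d_j(u)+q\,d_i(v)\ge C_{j,i}(p,q)\qquad\text{whenever }u\le v.$$

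*(b) For $p,q>0$, the minimizer $x$ lies in $(\theta_i^*,\theta_j^*)$ and satisfies*
$$p\,(\mu_j-A'(x))=q\,(A'(x)-\mu_i).\tag{3.1}$$
*On this range, $C_{j,i}$ is positive and strictly increasing in each argument.*

The second lemma contains all of the probability in the proof.

**Lemma 3.2** *Under any rule, the following hold on one event of probability one.*

*(a) $M_n(\Theta)\le n^2$ for all large $n$.*

*(b) Along every subsequence on which $\bar\psi_n$ converges, say to $w$, we have $N_{n,l}/n\to w_l$ and $X_{n,l}/n\to w_l\mu_l$. Moreover, $\frac1n\log R_n\to-D_w$ uniformly on compact subsets of $\Theta$.*

*(c) Along every such subsequence, if $U\subset Q$ is open and $\theta^\circ$ lies in its closure, then*
$$\liminf\tfrac1n\log M_n(U)\ge-D_w(\theta^\circ).$$

Now fix $\beta\in(0,1)$ and consider the constrained problem
$$\Gamma_\beta^*=\max_{\psi:\ \psi_{S^*}=\beta}F(\psi).\tag{3.2}$$

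**Theorem 3.3**

*(i) Problem (3.2) has a unique solution $\psi^\beta$. Its entries are positive, and for all $j\in S^*$ and $i\notin S^*$,*
$$\min_{i'\notin S^*}C_{j,i'}(\psi^\beta_j,\psi^\beta_{i'})=\min_{j'\in S^*}C_{j',i}(\psi^\beta_{j'},\psi^\beta_i)=\Gamma_\beta^*.\tag{3.3}$$

*(ii) Under any rule, almost surely on the event $\bar\psi_{n,S^*}\to\beta$,*
$$\limsup_{n\to\infty}-\tfrac1n\log\Pi_n(\Theta^c_{S^*})\le\Gamma_\beta^*.$$

*(iii) Under any rule, almost surely on the event $\bar\psi_n\to\psi^\beta$,*
$$\Pi_n(\Theta^c_{S^*})\doteq\exp\{-n\Gamma_\beta^*\}.$$
*In particular, this holds almost surely if $\psi_n=\psi^\beta$ for all $n$.*

For $\beta=\frac12$, this is Proposition 3.8 of [5] with (3.3) in place of its equation (3.19). In words, (3.3) says that every arm has the same evidence against its hardest opponent.

## 3.2 An example of unequal evidence

Equation (3.19) of [5] asks for the same evidence against *every* opponent. Consider Gaussian arms with unit variance, $m=2$ and $\theta^*=(0.8,0.6,0.4,0.2)$. For positive $\psi$,
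$$C_{j,i}(\psi_j,\psi_i)=\frac{(\theta_j^*-\theta_i^*)^2}{2(1/\psi_j+1/\psi_i)}.$$
If all four values were equal to $c$, then $(\theta_j^*-\theta_i^*)^2=2c(1/\psi_j+1/\psi_i)$ for every pair. Adding the equations for $(1,4)$ and $(2,3)$ gives $2c\sum_l1/\psi_l=0.40$. Adding those for $(1,3)$ and $(2,4)$ gives $2c\sum_l1/\psi_l=0.32$, a contradiction.

The argument in [5] removes effort from both arms of a pair with surplus evidence. Either arm may also belong to a pair with no surplus, so this step can lower $F$. Since the uniqueness proof in [5] relies on (3.19), it has to be replaced as well.

The same failure occurs in every family and on every instance with at least two arms on each side.

**Proposition 3.4** *The values $C_{j,i}(\psi_j^\beta,\psi_i^\beta)$ agree over all pairs if and only if $m\in\{1,k-1\}$.*

The proof is in Appendix A.3.

## 3.3 Proofs

**Proof (Lemma 3.1)** (a) Clip $u\le v$ to $[\theta_i^*,\theta_j^*]$, obtaining $u'\le v'$. Each $d_l$ decreases to the left of $\theta_l^*$ and increases to its right, so $d_j(u)\ge d_j(u')$ and $d_i(v)\ge d_i(v')\ge d_i(u')$. This proves the inequality. The case $u=v$ shows that (2.2) is a minimum over the compact interval $[\theta_i^*,\theta_j^*]$, which gives attainment and continuity. If $pq=0$, an endpoint of that interval gives the value $0$.

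(b) Equation (3.1) is the first-order condition. It forces $\mu_i<A'(x)<\mu_j$, so $\theta_i^*<x<\theta_j^*$ and $d_j(x),d_i(x)>0$. Hence the minimum is positive. Lowering $p$ or $q$ strictly lowers the value at this $x$, and therefore strictly lowers the minimum. □

**Proof (Lemma 3.2)** (a) Each factor of $R_n(\theta)$ has conditional expectation one given the past and the chosen arm. Thus $\mathbb E R_n(\theta)=1$, and $\mathbb E M_n(\Theta)=1$ by Tonelli's theorem. Markov's inequality gives $\Pr[M_n(\Theta)>n^2]\le n^{-2}$, and the Borel–Cantelli lemma applies.

(b) The variables $\mathbb I[I_t=l]-\psi_{t,l}$ and $\mathbb I[I_t=l]T(Y_t)-\psi_{t,l}\mu_l$ are martingale differences with bounded second moments. By the strong law (Appendix A.2), almost surely
$$N_{n,l}/n-\bar\psi_{n,l}\to0,\qquad X_{n,l}/n-\bar\psi_{n,l}\mu_l\to0\qquad\text{for all }l.$$
This gives the first two limits for all convergent subsequences at once. The third follows by comparing (2.1) with
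$$\log R_n(\theta)=\sum_l\Big[X_{n,l}(\theta_l-\theta_l^*)-N_{n,l}\big(A(\theta_l)-A(\theta_l^*)\big)\Big].\tag{3.4}$$

(c) For $\varepsilon>0$, the set $V=\{\theta\in U:D_w(\theta)<D_w(\theta^\circ)+\varepsilon\}$ is open and nonempty, so $\Pi_0(V)>0$. The closure of $Q$ is compact in $\Theta$. By (b), for large $n$ in the subsequence,
$$M_n(U)\ge\Pi_0(V)\exp\{-n(D_w(\theta^\circ)+2\varepsilon)\}.\qquad\square$$

**Proof (Theorem 3.3)**

(i) A maximizer $\psi$ exists by continuity and compactness. By Lemma 3.1, $F$ is positive exactly on the allocations with positive entries, so every maximizer has positive entries. Call a pair *tight* for $\psi$ if $C_{j,i}(\psi_j,\psi_i)=\Gamma_\beta^*$.

*Balance.* Suppose that an arm $l$ lies in no tight pair. Since a tight pair exists, the side of $l$ (either $S^*$ or its complement) contains other arms. Take a little effort from $l$ and spread it evenly over those arms, which preserves the constraint. The pairs containing $l$ stay above $\Gamma_\beta^*$ by continuity, and all other pairs strictly gain. This contradicts maximality. So for every maximizer, each arm lies in a tight pair, which is (3.3).

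*Uniqueness.* Let $\phi$ and $\phi'$ be maximizers. As a minimum of linear functions, $F$ is concave, so their midpoint $\psi$ is a maximizer too. Take a pair $(j,i)$ that is tight for $\psi$, with minimizer $x$ in (2.2). The two numbers
$$\phi_jd_j(x)+\phi_id_i(x)\qquad\text{and}\qquad\phi_j'd_j(x)+\phi_i'd_i(x)$$
are at least $\Gamma_\beta^*$ and have average $\Gamma_\beta^*$. Hence both equal $\Gamma_\beta^*$, and $x$ is also the minimizer for $\phi$ and for $\phi'$. By (3.1), the vectors $(\phi_j,\phi_i)$ and $(\phi_j',\phi_i')$ are proportional. Since the two displayed numbers are equal and positive, the vectors are equal. Tight pairs cover all arms, so $\phi=\phi'$.

For the remaining parts, fix an outcome in the event of Lemma 3.2.

(ii) Choose a subsequence that realizes the limit superior and on which $\bar\psi_n$ converges to some $w$. Then $w_{S^*}=\beta$, so some pair has $C_{j,i}(w_j,w_i)\le\Gamma_\beta^*$. Let $x\in[\theta_i^*,\theta_j^*]$ be a minimizer for this pair, and obtain $\theta^\circ$ from $\theta^*$ by setting coordinates $j$ and $i$ to $x$. Then
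$$D_w(\theta^\circ)=C_{j,i}(w_j,w_i)\le\Gamma_\beta^*,$$
and $\theta^\circ$ lies in the closure of $U=\{\theta\in Q:\theta_j<\theta_i\}\subset\Theta_{S^*}^c$. By Lemma 3.2(a) and (c), along the subsequence,
$$\Pi_n(\Theta_{S^*}^c)\ge n^{-2}M_n(U)\ge\exp\{-n\Gamma_\beta^*-o(n)\}.$$

(iii) Choose $[a,b]\subset\Omega$ with $a<\theta_l^*<b$ for all $l$. Since $\psi_l^\beta>0$, Lemma 3.2(b) gives $X_{n,l}/N_{n,l}\to\mu_l\in(A'(a),A'(b))$. The $l$-th summand of (3.4) has derivative $X_{n,l}-N_{n,l}A'(\theta_l)$. For all large $n$, it therefore increases to the left of $a$ and decreases to the right of $b$. From then on, clipping all coordinates to $[a,b]$ cannot lower $R_n$.

Clipping maps $\Theta_{S^*}^c$ into the compact set $K=\Theta_{S^*}^c\cap[a,b]^k$, on which $D_{\psi^\beta}\ge\Gamma_\beta^*$ by Lemma 3.1(a). Lemma 3.2(b) now gives
$$M_n(\Theta_{S^*}^c)\le\sup_KR_n\le\exp\{-n\Gamma_\beta^*+o(n)\}.$$
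Lemma 3.2(c) with $U=Q$ and $\theta^\circ=\theta^*$ gives $M_n(\Theta)\ge e^{-o(n)}$. Dividing yields $\Pi_n(\Theta_{S^*}^c)\le\exp\{-n\Gamma_\beta^*+o(n)\}$, and (ii) is the matching lower bound. □

# Chapter 4. Conclusion

The optimal constrained exponent can be found without a large deviation theorem for the posterior. A neighborhood of one wrong parameter limits the rate of any rule, and a supremum over one compact set shows that the optimal allocation meets this limit. Neither estimate needs a prior density, independence across arms under the prior, or a bounded parameter space.

The optimal allocation is unique and balances each arm against its hardest opponent. It balances all pairs only when one side consists of a single arm. We make no claim about whether Klein's sampling algorithm converges to this allocation, which [5] leaves as a conjecture.

# Appendix A

## A.1 Facts about the exponential family

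On the open interval $\Omega$, the function $A$ is smooth. Under $p(\cdot|x)$, the statistic $T$ has mean $A'(x)$ and variance $A''(x)\in(0,\infty)$. In particular, $A'$ is strictly increasing. Taking the expectation of the log-likelihood ratio gives (2.1).

## A.2 The strong law for martingale differences

If $(\xi_t)$ are martingale differences with $\sup_t\mathbb E\xi_t^2<\infty$, then $\frac1n\sum_{t\le n}\xi_t\to0$ almost surely. Indeed, the martingale $\sum_{t\le n}\xi_t/t$ is bounded in $L^2$, so it converges almost surely, and Kronecker's lemma applies [10, Chapter 12].

## A.3 When all pairs have equal evidence

**Proof (Proposition 3.4)** If $m\in\{1,k-1\}$, every pair contains an arm that belongs to no other pair. By (3.3), all pairs are tight.

Otherwise, label four arms so that $1,2\in S^*$, $3,4\notin S^*$ and $\theta_1^*>\theta_2^*>\theta_3^*>\theta_4^*$. Put $f_l=\psi_l^\beta d_l$ and $J=(\theta_3^*,\theta_2^*)$. For $z\in J$,
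$$\frac{d_l(z)}{|d_l'(z)|}=\int_{\min(z,\theta_l^*)}^{\max(z,\theta_l^*)}\left(1-\frac{|A'(t)-A'(z)|}{|\mu_l-A'(z)|}\right)dt.$$
Moving $\theta_l^*$ away from $z$ enlarges both the interval and the positive integrand. Hence $|d_1'|/d_1<|d_2'|/d_2$ and $|d_4'|/d_4<|d_3'|/d_3$ on $J$. Since $d_1',d_2'<0<d_3',d_4'$ there,
$$(f_1/f_2)'>0\quad\text{and}\quad(f_4/f_3)'<0\qquad\text{on }J.\tag{A.1}$$

Suppose that all four pairs have the same evidence $c$. Let $x$ minimize $f_1+f_4$ and let $y$ minimize $f_2+f_3$. By Lemma 3.1(b), $y\in J$ and $f_1(x),f_4(x)<c$. We also have $x\in J$:

- If $x\ge\theta_2^*$, the pair $(2,4)$ gives $c\le f_4(\theta_2^*)\le f_4(x)<c$.
- If $x\le\theta_3^*$, the pair $(1,3)$ gives $c\le f_1(\theta_3^*)\le f_1(x)<c$.

Since $f_2+f_4\ge c$ and $f_1+f_3\ge c$ everywhere,
$$\frac{f_1(x)}{f_2(x)}\le1\le\frac{f_1(y)}{f_2(y)},\qquad\frac{f_4(x)}{f_3(x)}\le1\le\frac{f_4(y)}{f_3(y)}.$$
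By (A.1), the first chain gives $x\le y$ and the second gives $x\ge y$. Thus $x=y$ and $f_1(x)=f_2(x)$. Then $x$ minimizes both $f_1+f_4$ and $f_2+f_4$, so $f_1'(x)=f_2'(x)$. It follows that $(f_1/f_2)'(x)=0$, contradicting (A.1). □
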